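# A CONVERGENCE CRITERION FOR STATIONARY LINEAR ALGORITHMS FOR THE MULTIPLE SPLIT COMMON FIXED POINT PROBLEM OF DEMICONTRACTIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which linear iteration schemes with constant coefficients and finite memory solve the multiple split common fixed point problem. The problems considered are consistent and satisfy the usual demiclosedness assumption, the norm of the linear operator has a given bound, and the demicontractive constants lie strictly below given bounds. For schemes without redundant evaluations, three explicit conditions on the coefficients are necessary and sufficient for weak convergence on all these problems. Every such convergent scheme is the Mann iteration of one quasi-nonexpansive operator in an equivalent Hilbert norm. Every other one fails on a finite-dimensional problem with smooth Lipschitz mappings. We also obtain a sharp bound on the effective step sizes of these schemes, which inertia and other forms of memory cannot improve.

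2020 *Mathematics Subject Classification.* 47J26, 47H09, 65K10.

*Key words and phrases.* demicontractive mappings, cyclic, simultaneous, inertial, split common fixed point, Fejér monotonicity.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a bounded linear operator. Given operators $U_1,\dots,U_p$ on $H_1$ and $T_1,\dots,T_r$ on $H_2$, the multiple split common fixed point problem (MSCFPP) of Censor and Segal [4] reads:

$$\text{Find } x^*\in\bigcap_{i=1}^p Fix(U_i)\ \text{ with }\ Ax^*\in\bigcap_{j=1}^r Fix(T_j). \tag{1.1}$$

We assume $p\ge1$ and allow $r=0$, which gives the common fixed point problem. For $p=r=1$ and directed operators in finite dimensions, the following method was shown to converge in [4].

**Algorithm 1.** With $0<\gamma<2/\|A\|^2$, put

$$x_{n+1}=U\big(x_n-\gamma A^*(I-T)Ax_n\big),\quad n\ge0. \tag{1.2}$$

Moudafi [12] treated a $\beta$-demicontractive $U$ and a $\mu$-demicontractive $T$ by relaxing the second step.

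**Algorithm 2.** With $0<\gamma<(1-\mu)/\|A\|^2$ and $\alpha_n$ in a compact subset of $(0,1-\beta)$, put

$$u_n=x_n-\gamma A^*(I-T)Ax_n,\qquad x_{n+1}=u_n-\alpha_n(I-U)u_n. \tag{1.3}$$

Tang, Peng and Liu gave a cyclic extension to (1.1) in [16], and Wang and Cui [19] showed that its continuity assumption is unnecessary. Our starting point is the subsequent paper [17], which proves weak convergence of the following simultaneous method in the same range of parameters.

**Algorithm 3.** With positive weights satisfying $\sum_i\omega_i=\sum_j\eta_j=1$, put

$$u_n=x_n-\gamma\sum_{j=1}^r\eta_jA^*(I-T_j)Ax_n,\qquad x_{n+1}=u_n-\alpha_n\sum_{i=1}^p\omega_i(I-U_i)u_n. \tag{1.4}$$

The same paper treats a variant in which the $U_i$ are continuous and are used cyclically. Further sufficient conditions, based on compositions of demicontractions, were obtained by Cegielski [3].

Each of these results starts from a particular formula and proves that its iterates are Fejér-monotone. The question behind them, raised in the introduction of [17], is when an algorithm designed for (1.1) converges. We ask it for all schemes of the following form at once.

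**Algorithm 4 (stationary linear scheme).** The scheme stores $m$ vectors $z=(z^1,\dots,z^m)$, each in $H_1$ or $H_2$. One iteration makes $s$ *calls*. Call $k$ evaluates a prescribed operator $S_k\in\{U_1,\dots,U_p,T_1,\dots,T_r\}$ at a point $y^k$, and every operator is called at least once. For arbitrary $z_0$, put

$$y_n=\mathbf Cz_n-\mathbf Dg_n,\qquad g_n^k=(I-S_k)y_n^k\quad(1\le k\le s),\qquad z_{n+1}=\mathbf Mz_n-\mathbf Bg_n. \tag{1.5}$$

Each entry of the block operators $\mathbf M,\mathbf B,\mathbf C,\mathbf D$ has the form $f(A^*A)$, $f(AA^*)$, $Af(A^*A)$ or $A^*f(AA^*)$, with a real polynomial $f$ fixed in advance. The matrix $\mathbf D$ is strictly lower triangular, so the calls can be made in order.

Any fixed sequence of linear combinations, multiplications by $A$ or $A^*$, and evaluations of the operators can be written as (1.5). Periodic rules are included by regarding a period as one iteration. Thus (1.5) contains Algorithms 1–3 and their cyclic variants with constant parameters, as well as multi-step inertial, Ishikawa-type and polynomially preconditioned methods.

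We consider consistent problems with demiclosed $I-U_i$ and $I-T_j$, with $\|A\|\le L$, and with demicontractive constants strictly below given bounds. Our necessity results assume that the scheme is *irredundant* (Definition 2.5), which is automatic if each operator is called once per iteration. In this setting we prove the following.

1. A scheme solves all these problems, in the sense of Definition 2.3, if and only if it satisfies the conditions (C1)–(C3) of Section 3. These involve only finite matrices computed from its coefficients.
2. Every convergent scheme is Fejér-monotone in an equivalent Hilbert norm, and is in fact a Mann iteration in that norm. So the method of proof of [4, 12, 17] misses no convergent scheme, provided that the norm may be changed.
3. A scheme that works for smooth Lipschitz mappings in dimension at most $2s$ works for discontinuous mappings in all Hilbert spaces.
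4. The normalized effective step sizes of a convergent scheme lie in a Lovász theta body determined by the dependence between its calls. At the singular value $L$, every positive point of this body is attained by a scheme that stores one vector.

We now describe the closest work outside the literature on (1.1). The representation of algorithms as feedback systems follows Lessard, Recht and Packard [7]. Upadhyaya, Banert, Taylor and Giselsson [18] characterize when a first-order method has a quadratic Lyapunov inequality of a prescribed form, and Goujaud, Dieuleveut and Taylor [5] search for cycles that disprove convergence. Neither test is shown there to decide convergence in general. For sums of monotone operators, Ryu [14] classified the convergent frugal resolvent splittings of two operators without lifting. Åkerman, Chenchene, Giselsson and Naldi [1] classify frugal splittings with minimal memory for any number of operators under the assumption that the iteration is averaged, and they leave open the classification under convergence alone. For the demicontractive problem we obtain such a classification, with any finite amount of memory.

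Two ideas come from control theory. Condition (C3) is an inequality of circle-criterion type, and its sufficiency rests on the Kalman–Yakubovich–Popov lemma. The separation argument for necessity follows the idea of Megretski and Treil [11]; see also Shamma [15]. Those results concern stable linear systems under perturbations that may vary with time. Here the linear part has the eigenvalue $1$ and depends on an unknown operator $A$, and a counterexample must consist of fixed mappings. The eigenvalue $1$ turns out to determine the multipliers, which makes the criterion explicit.

## 2. Preliminaries

We write $\Omega$ for the solution set of (1.1) and $\rightharpoonup$ for weak convergence. The space of stored vectors is denoted by $Z$, and $\Phi:Z\to Z$ is the map $z_n\mapsto z_{n+1}$ defined by (1.5).

**Definition 2.1.** Let $\nu<1$. An operator $S$ with $Fix(S)\neq\emptyset$ is *$\nu$-demicontractive* if $\|Sx-q\|^2\le\|x-q\|^2+\nu\|x-Sx\|^2$ for all $x$ and all $q\in Fix(S)$. Equivalently,

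$$2\langle x-Sx,\,x-q\rangle\ge(1-\nu)\|x-Sx\|^2. \tag{2.1}$$

The values $\nu=0$ and $\nu=-1$ give the quasi-nonexpansive and the directed operators. We call $I-S$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$.

**Definition 2.2.** Fix $L>0$ and numbers $\beta_i<1$, $\mu_j<1$. The class $\mathcal P$ consists of the problems (1.1), in arbitrary real Hilbert spaces, such that:

(i) $\|A\|\le L$ and $\Omega\ne\emptyset$;

(ii) all $I-U_i$ and $I-T_j$ are demiclosed at zero;

(iii) $U_i$ and $T_j$ are demicontractive with constants strictly smaller than $\beta_i$ and $\mu_j$, respectively.

We put $\nu_k=\beta_i$ if $S_k=U_i$, and $\nu_k=\mu_j$ if $S_k=T_j$. We also put $K=\operatorname{diag}(1-\nu_k)$.

**Definition 2.3.** A scheme *solves* a problem if for every $z_0$ there is $x^*\in\Omega$ such that:

(i) $y_n^k\rightharpoonup x^*$ for the calls of the $U_i$, and $y_n^k\rightharpoonup Ax^*$ for the calls of the $T_j$;

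(ii) $\{z_n\}$ converges weakly, and its limit is $0$ if $x^*=0$.

The last requirement excludes stored vectors that retain a constant unrelated to the solution.

Each stored vector and each call has *type* 1 or 2, according to the space in which it lives. Replacing $A$ and $A^*$ by a scalar $\sigma$ in (1.5) gives polynomial matrices $M(\sigma),B(\sigma),C(\sigma),D(\sigma)$. We shall need the reverse substitution for continuous functions.

**Definition 2.4.** A continuous real matrix function $F$ on $[0,L]$, whose rows and columns have types, is *graded* if $F_{kl}(0)=0$ whenever $k$ and $l$ have different types.

**Lemma 2.1.** *Let $\|A\|\le L$. To each graded $F$ one can assign a bounded block operator $\mathbf F$ so that sums and products are preserved, transposes become adjoints, and $M,B,C,D$ give the operators in (1.5). If $F(\sigma)$ is symmetric and positive semidefinite for all $\sigma$, with the same types on rows and columns, then $\mathbf F$ is positive semidefinite.*

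*Proof.* The operator $\hat A(x,y)=(A^*y,Ax)$ is self-adjoint on $H_1\oplus H_2$ and has norm at most $L$. Extend $F_{kl}$ to $[-L,L]$ as an even function if the types of $k$ and $l$ agree, and as an odd function otherwise. The extension is continuous. By polynomial approximation, even functions of $\hat A$ preserve $H_1$ and $H_2$, while odd functions map each into the other. Let $\mathbf F_{kl}$ be the restriction of $F_{kl}(\hat A)$ to the space of the index $l$. The algebraic rules follow from the continuous functional calculus.

If $F\succeq0$, then $F^{1/2}$ is continuous. It is graded because $F(0)$ is block diagonal. Hence $\mathbf F$ is the square of a self-adjoint operator. □

**Definition 2.5.** The *transfer matrix* of a scheme is the $s\times s$ rational matrix

$$G(\zeta,\sigma)=D(\sigma)+C(\sigma)\big(\zeta I-M(\sigma)\big)^{-1}B(\sigma).$$

Its rows are denoted by $G_k$. The scheme is *irredundant* if, whenever distinct calls $k,l$ evaluate the same operator,

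$$G_k\not\equiv\zeta^tG_l\ \text{ for every integer } t,\qquad\text{and}\qquad G_{lk}\not\equiv0.$$

The first condition says that one call does not repeat the evaluation point of the other, even with a delay. The second says that the result of each call has some influence on the other.

**Definition 2.6** ([6, 9])**.** Let $\Gamma$ be a graph on $\{1,\dots,s\}$. The set $\Theta(\Gamma)$ consists of the vectors $\tau\in\mathbb R^s$ for which there is a symmetric matrix $X$ with

$$X\succeq\tau\tau^T,\qquad X_{kk}=\tau_k,\qquad X_{kl}=0\ \text{ for distinct nonadjacent } k,l. \tag{2.2}$$

This is the theta body of the complement of $\Gamma$. The maximum of $\sum_k\tau_k$ over it is the Lovász number [8] of that complement.

The next statement is the strict discrete-time Kalman–Yakubovich–Popov lemma. It needs no controllability assumption.

**Lemma 2.2** ([13])**.** *Let $N\in\mathbb R^{m\times m}$ have no eigenvalue on the unit circle, and let $B_0\in\mathbb R^{m\times s}$. Let $F(\xi,g)$ be a real quadratic form, extended to complex vectors as a Hermitian form. Suppose that*

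$$F\big(-(\zeta I-N)^{-1}B_0v,\ v\big)<0\qquad(|\zeta|=1,\ 0\ne v\in\mathbb C^s).$$

*Then there is a real symmetric matrix $Q$ such that, for all real $(\xi,g)\ne0$,*

$$(N\xi-B_0g)^TQ(N\xi-B_0g)-\xi^TQ\xi+F(\xi,g)<0. \tag{2.3}$$

**Lemma 2.3** ([2, Theorem 5.5])**.** *Let $\{z_n\}$ be Fejér-monotone with respect to a nonempty subset $V$ of a Hilbert space, that is, $\|z_{n+1}-q\|\le\|z_n-q\|$ for all $n$ and all $q\in V$. If all its weak sequential cluster points lie in $V$, then it converges weakly to a point of $V$.*

## 3. Main results

Define $c(\sigma)\in\mathbb R^s$ by $c_k=1$ for calls of type 1 and $c_k=\sigma$ for calls of type 2. We often omit the argument $\sigma$. Our first condition is a root condition.

**(C1)** For every $\sigma\in[0,L]$, the number $1$ is an algebraically simple eigenvalue of $M$, the other eigenvalues lie in the open unit disc, and there is a vector $e$ with $Me=e$ and $Ce=c$.

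Assume (C1). Let $\ell$ satisfy $\ell^TM=\ell^T$ and $\ell^Te=1$, and put

$$b=B^T\ell,\qquad E=e\ell^T,\qquad N=M-E,\qquad B_0=(I-E)B.$$

All these functions are graded, if the single column of a vector is given type 1. Indeed, the spectral projection $E$ of a simple eigenvalue is continuous in $\sigma$, and it is block diagonal at $0$ because $M(0)$ is. Moreover, $\ell^T=C_kE$ for any row $C_k$ of type 1, and $e=E\ell/|\ell|^2$.

The matrix $N$ has spectral radius less than $1$, and $NE=EN=0$. Therefore

$$G=\frac{cb^T}{\zeta-1}+G_0,\qquad G_0=D+C(\zeta I-N)^{-1}B_0, \tag{3.1}$$

where $G_0$ is continuous for $|\zeta|\ge1$ and $\sigma\in[0,L]$. The other two conditions are as follows.

**(C2)** There are a constant matrix $\Lambda=\operatorname{diag}(\lambda_k)$ with all $\lambda_k>0$ and a continuous function $\rho>0$ such that $b(\sigma)=\rho(\sigma)\Lambda c(\sigma)$ on $[0,L]$.

**(C3)** For all $\sigma\in[0,L]$ and all $\zeta\neq1$ with $|\zeta|=1$,

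$$\Pi(\zeta,\sigma):=\Lambda G+G^*\Lambda+\Lambda K\succeq0.$$

The weights need not be searched for. By (C2) they are proportional to $b_k(L)/c_k(L)$, and (C3) does not depend on the common factor. Since $2\operatorname{Re}(\zeta-1)^{-1}=-1$ on the unit circle, (3.1) and (C2) give

$$\Pi=\Lambda G_0+G_0^*\Lambda+\Lambda K-\rho\Lambda cc^T\Lambda. \tag{3.2}$$

Thus $\Pi$ extends continuously to $\zeta=1$.

We begin by constructing the norm in which the iterates are Fejér-monotone.

**Lemma 3.1.** *Assume (C1)–(C3), and consider a problem in $\mathcal P$. There are an equivalent Hilbert norm $\|\cdot\|_P$ on $Z$ and a number $\varepsilon>0$ such that, for all $z\in Z$ and $q\in\Omega$,*

$$\|\Phi z-\mathbf eq\|_P^2\le\|z-\mathbf eq\|_P^2-\varepsilon\big(\|g\|^2+\|(I-\mathbf E)z\|^2\big). \tag{3.3}$$

*Here $g$ is the vector of residuals computed from $z$ by (1.5).*

*Proof.* Let $S_k$ be $\nu_k'$-demicontractive with $\nu'_k<\nu_k$, and put $K'=\operatorname{diag}(1-\nu_k')$. For fixed $\sigma$ define

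$$F(\xi,g)=2g^T\Lambda(C\xi-Dg)+\rho\,(c^T\Lambda g)^2-g^T\Lambda K'g.$$

If $|\zeta|=1$, $v\neq0$ and $\xi=-(\zeta I-N)^{-1}B_0v$, then $C\xi-Dv=-G_0v$. By (3.2),

$$F(\xi,v)=-v^*\big(\Pi+\Lambda(K'-K)\big)v<0.$$

Lemma 2.2 gives a solution $Q$ of (2.3). Taking $g=0$ shows that $Q-N^TQN\succ0$. Hence

$$Q=\sum_{j\ge0}(N^T)^j(Q-N^TQN)N^j\succ0.$$

We next choose $Q$ as a graded function of $\sigma$. At $\sigma=0$, changing the signs of all coordinates of type 2 preserves $F$ and commutes with $(\xi,g)\mapsto N\xi-B_0g$. Averaging $Q$ with its image under this change of signs gives a block diagonal solution at $0$.

A solution of (2.3) at one point remains a solution in a neighbourhood, and convex combinations of solutions are solutions. Choose the neighbourhoods of the nonzero points so that they exclude $0$, and take a partition of unity subordinate to a finite subcover of $[0,L]$. This gives a graded solution $Q(\sigma)$. By compactness, the left side of (2.3) is at most $-\varepsilon(|\xi|^2+|g|^2)$, with $\varepsilon>0$ independent of $\sigma$.

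Define the graded positive definite matrix

$$P=\rho^{-1}\ell\ell^T+(I-E)^TQ(I-E).$$

For $z\in\mathbb R^m$ and $g\in\mathbb R^s$, put $z^+=Mz-Bg$, $w=\ell^Tz$, $\xi=(I-E)z$ and $h=c^T\Lambda g$. Then

$$\ell^Tz^+=w-\rho h,\qquad (I-E)z^+=N\xi-B_0g,\qquad Cz=cw+C\xi.$$

Since $\rho^{-1}\big((w-\rho h)^2-w^2\big)+2hw=\rho h^2$, we obtain

$$(z^+)^TPz^+-z^TPz+2g^T\Lambda(Cz-Dg)-g^T\Lambda K'g\le-\varepsilon\big(|g|^2+|(I-E)z|^2\big). \tag{3.4}$$

By Lemma 2.1, the formula $\|z\|_P^2=\langle\mathbf Pz,z\rangle$ defines an equivalent Hilbert norm, and (3.4) holds for the corresponding operators.

Apply it to the pair $(z-\mathbf eq,\,g)$. We have

$$\mathbf M(z-\mathbf eq)-\mathbf Bg=\Phi z-\mathbf eq,\qquad \mathbf C(z-\mathbf eq)-\mathbf Dg=y-\mathbf cq,\qquad (I-\mathbf E)\mathbf eq=0.$$

The $k$th component of $\mathbf cq$ is $q$ or $Aq$, and is a fixed point of $S_k$. So (2.1) gives $2\langle\Lambda g,y-\mathbf cq\rangle\ge\langle\Lambda K'g,g\rangle$, and (3.3) follows. □

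**Theorem 3.1.** *A scheme satisfying (C1)–(C3) solves every problem in $\mathcal P$. Moreover, for each such problem $Fix(\Phi)=\mathbf e\Omega$ and*

$$\Phi=(1-t)I+t\Psi\quad\text{for some } t\in(0,1),$$

*where $\Psi$ is quasi-nonexpansive for $\|\cdot\|_P$ and $I-\Psi$ is demiclosed at zero.*

*Proof.* If $z=\mathbf eq$ with $q\in\Omega$, induction on $k$ shows that all $g^k$ vanish. Hence $\Phi z=z$.

Suppose that $z_j\rightharpoonup z$ and $z_j-\Phi z_j\to0$, and let $y_j,g_j$ be computed from $z_j$. The sequence is bounded, so (3.3) gives $g_j\to0$ and $(I-\mathbf E)z_j\to0$. Thus $z=\mathbf Ez=\mathbf ex$ for some $x\in H_1$, and

$$y_j=\mathbf Cz_j-\mathbf Dg_j\rightharpoonup\mathbf cx.$$

Every operator is called, so demiclosedness gives $x\in\Omega$. This proves that $I-\Phi$ is demiclosed at zero. Applied to constant sequences, it also proves that $Fix(\Phi)=\mathbf e\Omega$.

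Next,

$$z-\Phi z=(I-\mathbf M)(I-\mathbf E)z+\mathbf Bg.$$

Together with (3.3), this shows that $\Phi$ is $(-\varepsilon')$-demicontractive for $\|\cdot\|_P$, for some $\varepsilon'>0$. By (2.1), the operator $\Psi=I-(1+\varepsilon')(I-\Phi)$ is quasi-nonexpansive. This gives the representation with $t=1/(1+\varepsilon')$.

Finally, every orbit is Fejér-monotone with respect to $\mathbf e\Omega$. Summing (3.3) gives $g_n\to0$ and $z_n-\Phi z_n\to0$. By demiclosedness and Lemma 2.3, $z_n\rightharpoonup\mathbf ex^*$ for some $x^*\in\Omega$. Then $y_n\rightharpoonup\mathbf cx^*$, and both requirements of Definition 2.3 hold. □

We turn to the converse. For $|\zeta|\ge1$, $\zeta\ne1$, $\sigma\in[0,L]$ and $v\in\mathbb C^s$, define $\varphi(\zeta,\sigma,v)\in\mathbb R^s$ by

$$\varphi_k(\zeta,\sigma,v)=-2\operatorname{Re}\big(\bar v_k\,G_k(\zeta,\sigma)v\big)-(1-\nu_k)|v_k|^2.$$

This measures the slack in (2.1) when the residuals are $g_n=\zeta^nv$. The next lemma turns positive total slack into a divergent orbit.

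**Lemma 3.2.** *Let the scheme be irredundant and satisfy (C1). Suppose that there are finitely many triples $(\zeta_j,\sigma_j,v_j)$ as above, with all $|\zeta_j|$ equal, such that*

$$\sum_j\varphi_k(\zeta_j,\sigma_j,v_j)>0,\qquad k=1,\dots,s. \tag{3.5}$$

*Then $\mathcal P$ contains a problem with $H_1=H_2$ of dimension at most $2s$ that has the following properties. Its operators are $C^\infty$, globally Lipschitz, and have $0$ as their only fixed point. For some $R>1$, one of its orbits satisfies $\|y_n^k\|=R^n\|y_0^k\|>0$ for all $k$ and $n$.*

*Proof.* The function $\varphi$ is homogeneous of degree two in $v$. By Carathéodory's theorem for cones, we may assume that there are $d\le s$ triples.

For distinct calls $k,l$ of one operator and an integer $t$, the rational function $(G_k-\zeta^tG_l)v$ is not identically zero. Its zeros therefore form a null set in $\{|\zeta|>1\}\times(0,L)\times\mathbb C^s$. Move the first triple slightly so that it lies in this domain and avoids all these countably many null sets. Then rescale the other $\zeta_j$ to have modulus $R=|\zeta_1|>1$. If the changes are small, (3.5) remains true.

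Let $H_1=H_2=\mathbb C^d$, regarded as a real Euclidean space. Put $A=\operatorname{diag}(\sigma_j)$ and $W=\operatorname{diag}(\zeta_j)$, so that $W/R$ is an isometry. Define sequences $g_n,z_n,y_n$ whose $j$th coordinates are, respectively,

$$\zeta_j^nv_j,\qquad-\zeta_j^n\big(\zeta_jI-M(\sigma_j)\big)^{-1}B(\sigma_j)v_j,\qquad-\zeta_j^nG(\zeta_j,\sigma_j)v_j.$$

They satisfy the two linear equations in (1.5). Also $y_n^k=W^ny_0^k$ and $g_n^k=W^ng_0^k$. Inequality (3.5) becomes

$$2\langle g_0^k,y_0^k\rangle>(1-\nu_k)\|g_0^k\|^2. \tag{3.6}$$

In particular, $g_0^k\ne0$ and $y_0^k\ne0$. It remains to construct operators with $(I-S_k)y_n^k=g_n^k$.

Fix one of the operators. Let $J$ be its set of calls and $\nu$ the common value of $\nu_k$ on $J$. For $k,l\in J$ and $n\ge n'$ with $(k,n)\ne(l,n')$,

$$\|y_n^k-y_{n'}^l\|=R^n\|y_0^k-W^{n'-n}y_0^l\|.$$

The last norm is nonzero. For $k\ne l$ this follows from the choice of the first triple, and for $k=l$ it follows from $R>1$. It tends to $\|y_0^k\|$ as $n-n'\to\infty$, so it has a positive lower bound. Consequently, for small $\delta>0$, the closed balls $V_{k,n}$ with centre $y_n^k$ and radius $\delta R^n$ ($k\in J$, $n\ge0$) are pairwise disjoint.

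By (3.6), after decreasing $\delta$ we can choose $\nu'<\nu$ such that

$$2\langle g_n^k,y\rangle\ge(1-\nu')\|g_n^k\|^2>0\qquad(y\in V_{k,n}). \tag{3.7}$$

It suffices to arrange this for $n=0$, because $V_{k,n}=W^nV_{k,0}$. The balls do not contain $0$, and each bounded set meets only finitely many of them.

Take a $C^\infty$ function $\psi$ supported in the unit ball, with $0\le\psi\le1$ and $\psi(0)=1$. Put $\kappa=1/(1-\nu')$ and define $S$ by

$$(I-S)y=\kappa y+\sum_{k\in J}\sum_{n\ge0}\psi\Big(\frac{y-y_n^k}{\delta R^n}\Big)\,(g_n^k-\kappa y).$$

This operator is smooth, and $(I-S)y_n^k=g_n^k$. On $V_{k,n}$ the gradient of the cutoff is $O(R^{-n})$ and $g_n^k-\kappa y$ is $O(R^n)$. Hence the derivative of $S$ is bounded.

Outside the balls, $(I-S)y=\kappa y$. On $V_{k,n}$ it is a convex combination of $\kappa y$ and $g_n^k$. By (3.7) and the choice of $\kappa$, both vectors lie in the convex set

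$$\{g:\ 2\langle g,y\rangle\ge(1-\nu')\|g\|^2\},$$

and both have positive inner product with $y$ when $y\ne0$. Thus $Fix(S)=\{0\}$ and $S$ is $\nu'$-demicontractive. Demiclosedness follows from continuity and finite dimension.

Carry out this construction for each operator. The resulting problem lies in $\mathcal P$, and the sequences above form its orbit from $z_0$. □

We can now prove the main theorem.

**Theorem 3.2.** *For an irredundant scheme (1.5), the following statements are equivalent.*

(i) *The scheme solves every problem in $\mathcal P$.*

(ii) *It solves every problem in $\mathcal P$ in which $H_1=H_2$ has dimension at most $2s$ and all operators are $C^\infty$ and globally Lipschitz.*

(iii) *Conditions (C1)–(C3) hold.*

*In that case the conclusions of Lemma 3.1 and Theorem 3.1 hold. If (C1) and (C2) hold but (C3) fails, then some problem as in (ii) has an orbit whose evaluation points tend to infinity geometrically.*

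*Proof.* Theorem 3.1 gives (iii)⇒(i), and (i)⇒(ii) is clear. Assume (ii). Fix $\kappa>0$ with $\kappa(1-\nu_k)<2$ for all $k$. By (2.1), the identity and the maps $x\mapsto x-\kappa(x-q)$ are admissible choices for every $U_i$ and $T_j$.

*Step 1: condition (C1).* Let $H_1=H_2=\mathbb R$ and $A=\sigma$. First take all operators equal to the identity. Then $M^nz_0$ converges for every $z_0$. So the eigenvalues of $M$ other than $1$ lie in the open unit disc, and $1$ is semisimple if it is an eigenvalue.

If $Mz=z$, the orbit of $z$ is constant. Definition 2.3 then gives $Cz=x^*c$, with $z=0$ if $x^*=0$. Hence, for a call $k$ of type 1, the functional $z\mapsto C_kz$ is injective on $\ker(I-M)$. This kernel has dimension at most one.

Now take $U_ix=x-\kappa(x-1)$ and $T_jx=x-\kappa(x-\sigma)$. Then $\Omega=\{1\}$, so $y_n\to c$ and $g_n\to0$. The limit $e$ of $z_n$ satisfies $Me=e$ and $Ce=c$. This proves (C1).

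*Step 2: every operator has a nonzero coefficient.* We claim the following.

**(N)** For $\sigma>0$, every operator has a call $k$ with $b_k(\sigma)\ne0$. Also $b(0)\neq0$.

In the same scalar setting, take the operator in question equal to $(1-\kappa)I$ and the others equal to the identity. For $\sigma=0$ use the operator $U_1$. Then $\Omega=\{0\}$, so $z_n\to0$. On the other hand,

$$\ell^Tz_{n+1}=\ell^Tz_n-b^Tg_n.$$

If $b_k=0$ for all calls of this operator, the orbit from $z_0=e$ has $\ell^Tz_n=1$ for all $n$. This contradiction proves (N).

*Step 3: separation.* The finite sums of vectors $\varphi(\zeta,\sigma,v)$ with $|\zeta|=1$ and $\zeta\ne1$ form a convex cone in $\mathbb R^s$. By Lemma 3.2 and (ii), this cone does not meet the open positive orthant. Hence there is a nonzero vector $\lambda\ge0$ with $\lambda^T\varphi\le0$ on the cone. For $\Lambda=\operatorname{diag}(\lambda_k)$ we have $\lambda^T\varphi=-v^*\Pi v$. Thus the inequality in (C3) holds for this $\Lambda$.

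*Step 4: condition (C2).* By (3.1),

$$\lim_{t\to0}t\,\Pi(e^{it},\sigma)=-i\,(\Lambda cb^T-bc^T\Lambda).$$

The limit from the right is positive semidefinite, and the limit from the left is negative semidefinite. Therefore $\Lambda cb^T=b(\Lambda c)^T$. It follows that $b=\rho\Lambda c$ for a real number $\rho=\rho(\sigma)$ whenever $\Lambda c\ne0$, and in particular for $\sigma>0$.

By (N), every operator now has a call $l$ with $\lambda_l>0$. Suppose that another call $k$ of the same operator has $\lambda_k=0$. Then $\Pi_{kk}=0$, and positive semidefiniteness forces

$$0=\Pi_{lk}=\lambda_lG_{lk}\qquad(|\zeta|=1,\ \zeta\neq 1,\ 0\le\sigma\le L).$$

Thus $G_{lk}\equiv0$, contrary to irredundancy. So all $\lambda_k$ are positive, and $b=\rho\Lambda c$ also at $\sigma=0$.

For a call $k$ of type 1 we have $\rho=b_k/\lambda_k$, so $\rho$ is continuous. It has no zero by (N). Suppose that it is negative. Then $b^Tc<0$, and at $\sigma=L$ formula (3.1) gives, for every $k$,

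$$\varphi_k(R,L,c)=-\frac{2c_k^2\,b^Tc}{R-1}+O(1)\to+\infty\qquad(R\downarrow1).$$

Lemma 3.2 now contradicts (ii). Hence $\rho>0$, and (iii) is proved.

For the last assertion, note that Steps 3 and 4 use only (C1), (N) and the absence of the orbits described in Lemma 3.2. Condition (C2) implies (N) and determines $\Lambda$ up to a positive factor. So if (C1) and (C2) hold and there is no such orbit, then (C3) holds. □

We next ask how large the steps of a convergent scheme can be. Define its *normalized effective step sizes* by

$$\tau_k(\sigma)=\frac{b_k(\sigma)c_k(\sigma)}{1-\nu_k},\qquad k=1,\dots,s. \tag{3.8}$$

For Algorithm 3 with constant $\alpha$, they are $\alpha\omega_i/(1-\beta_i)$ and $\gamma\sigma^2\eta_j/(1-\mu_j)$.

These numbers govern the slowly converging components of a problem. To see this, take $H_1=H_2=\mathbb R$, $A=\sigma$, and all operators equal to $(1-\epsilon)I$. The iteration matrix is $M-\epsilon BC+O(\epsilon^2)$. By first-order perturbation of a simple eigenvalue, its dominant eigenvalue is

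$$1-\epsilon\,\ell^TBCe+O(\epsilon^2)=1-\epsilon\sum_k(1-\nu_k)\tau_k(\sigma)+O(\epsilon^2).$$

We say that a scheme *respects* a graph $\Gamma$ on its calls if $D_{kl}\equiv0$ for all nonadjacent $k,l$. This places no restriction on the use of information from earlier iterations.

**Theorem 3.3.** *Fix the list of calls and a graph $\Gamma$ on it.*

(i) *If an irredundant scheme respects $\Gamma$ and solves every problem in $\mathcal P$, then $\tau(\sigma)\in\Theta(\Gamma)$ for all $\sigma\in[0,L]$. In particular, $\sum_{k\in J}\tau_k(\sigma)\le1$ for every set $J$ of pairwise nonadjacent calls.*

(ii) *Every vector of $\Theta(\Gamma)$ with positive entries equals $\tau(L)$ for a scheme that stores one vector, respects $\Gamma$, and solves every problem in $\mathcal P$.*

*Proof.* (i) By Theorem 3.2, conditions (C1)–(C3) hold. Since $(\zeta I-N)^{-1}=\sum_{j\ge0}N^j\zeta^{-j-1}$ on the unit circle, the mean of $G_0$ over the circle is $D$. Averaging (3.2) gives

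$$\Lambda D+D^T\Lambda+\Lambda K\succeq\rho\Lambda cc^T\Lambda.$$

Multiply on the left and on the right by $\operatorname{diag}\big(\sqrt\rho\,c_k/(1-\nu_k)\big)$. The right side becomes $\tau\tau^T$. The left side becomes a matrix $X$ with diagonal $\tau$ and with zeros at nonadjacent pairs. This is (2.2). Testing it on the indicator vector of $J$ gives $\sum_J\tau_k\ge(\sum_J\tau_k)^2$.

(ii) Let $X$ satisfy (2.2). Put $A_k=I$ for calls of type 1 and $A_k=A$ for calls of type 2, and let $a_k=(1-\nu_k)/c_k(L)^2$. Consider the scheme

$$\begin{aligned}
g_n^k&=(I-S_k)A_k\Big(x_n-\sum_{l<k}\frac{X_{kl}}{\tau_k}\,a_lA_l^*g_n^l\Big),\qquad k=1,\dots,s,\\
x_{n+1}&=x_n-\sum_{k=1}^s\tau_ka_kA_k^*g_n^k.
\end{aligned} \tag{3.9}$$

It respects $\Gamma$. It satisfies (C1) and (C2) with $M=1$, $\rho=1$ and $\lambda_k=\tau_ka_k$, so its vector (3.8) at $\sigma=L$ is $\tau$. Here $G_0=D$. With $\Delta=\operatorname{diag}(a_kc_k(\sigma))$, formula (3.2) reads

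$$\Pi=\Delta(X-\tau\tau^T)\Delta+\operatorname{diag}\Big(\tau_ka_k^2\big(c_k(L)^2-c_k(\sigma)^2\big)\Big)\succeq0.$$

Theorem 3.1 now applies. □

As an application of the criterion, we find the exact parameter range of Algorithm 3 with a constant inertial term.

**Corollary 3.1.** *Let $r\geq1$, let all $\beta_i=\beta$ and all $\mu_j=\mu$, and let $\alpha,\gamma>0$ and $0\le\theta<1$. Consider*

$$\begin{aligned}
w_n&=x_n+\theta(x_n-x_{n-1}),\\
u_n&=w_n-\gamma\sum_j\eta_jA^*(I-T_j)Aw_n,\\
x_{n+1}&=u_n-\alpha\sum_i\omega_i(I-U_i)u_n.
\end{aligned}$$

*For $\theta=0$, this scheme solves every problem in $\mathcal P$ if and only if $\alpha\le1-\beta$ and $\gamma L^2\le1-\mu$. For $\theta>0$, it does so if and only if both inequalities are strict and*

$$\frac{\alpha}{1-\beta-\alpha}+\frac{\gamma L^2}{1-\mu-\gamma L^2}\le\frac{(1-\theta)^2}{\theta(1+\theta)}. \tag{3.10}$$

*Outside these ranges it has an unbounded orbit on a finite-dimensional problem in $\mathcal P$ with smooth Lipschitz operators.*

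*Proof.* Each operator is called once, so the scheme is irredundant. For $z_n=(x_n,x_{n-1})$ the eigenvalues of $M$ are $1$ and $\theta$. Conditions (C1) and (C2) hold with weights $\alpha\omega_i$ and $\gamma\eta_j$, and with $\rho=1/(1-\theta)$. A direct calculation gives $G=D+f(\zeta)cc^T\Lambda$, where

$$f(\zeta)=\frac{(1+\theta)\zeta-\theta}{(\zeta-1)(\zeta-\theta)},\qquad 2\operatorname{Re}f(\zeta)=-1-\frac{\theta(1+\theta)}{|\zeta-\theta|^2}\quad(|\zeta|=1,\ \zeta\ne1).$$

Denote the coordinates of $v$ by $v_i$ for the calls of the $U_i$ and by $v_j'$ for the calls of the $T_j$. Put $h=\alpha\sum_i\omega_iv_i$ and $h'=\gamma\sigma\sum_j\eta_jv_j'$. Then $v^*(\Lambda D+D^T\Lambda)v=2\operatorname{Re}(\bar hh')$, and so

$$v^*\Pi v=v^*\Lambda Kv-|h|^2-|h'|^2-\frac{\theta(1+\theta)}{|\zeta-\theta|^2}\,|h+h'|^2.$$

For $\sigma>0$ and given $h,h'$, the minimum of $v^*\Lambda Kv$ is

$$\frac{1-\beta}{\alpha}|h|^2+\frac{1-\mu}{\gamma\sigma^2}|h'|^2.$$

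The strongest restriction arises at $\sigma=L$ as $\zeta\to1$, and the case $\sigma=0$ follows by continuity. Thus (C3) is equivalent to

$$\Big(\frac{1-\beta}{\alpha}-1\Big)|h|^2+\Big(\frac{1-\mu}{\gamma L^2}-1\Big)|h'|^2\ge\frac{\theta(1+\theta)}{(1-\theta)^2}|h+h'|^2\qquad(h,h'\in\mathbb C).$$

By the Cauchy–Schwarz inequality and its equality case, this is the stated condition. Theorem 3.2 gives all the assertions. □

The right side of (3.10) is familiar from sufficient conditions for inertial Mann iterations [10]. The corollary shows that it is also the exact threshold for the split problem.

*Remark 3.1.* If the calls of an irredundant convergent scheme can be made in $d$ parallel rounds, Theorem 3.3 gives $\sum_k\tau_k(\sigma)\le d$, whatever memory is used. So a fully simultaneous scheme has total at most $1$, whereas the cyclic scheme (3.9) with $X$ equal to the all-ones matrix attains $s$ at $\sigma=L$.

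Algorithm 3 has two rounds, one for the $T_j$ and one for the $U_i$. For common bounds $\beta$ and $\mu$, Corollary 3.1 shows that it already attains every positive vector $\tau(L)$ possible with these two rounds. In this sense the simultaneous method of [17] is optimal. A nonconstant $\rho$ may still increase the steps at singular values below $L$, within the bound of Theorem 3.3(i).

*Remark 3.2.* A failure of (C2) cannot in general be repaired by taking small steps. In Algorithm 3 with constant $\alpha$, replace $A^*$ by $A^*f(AA^*)$, where $f$ is a nonconstant polynomial that is positive on $[0,L^2]$. The entries of $b$ are then $\alpha\omega_i$ and $\gamma\eta_j\sigma f(\sigma^2)$. Conditions (C1) and (N) hold, but (C2) fails. By Steps 3 and 4 of the proof of Theorem 3.2, this preconditioned method has an unbounded orbit on some problem in $\mathcal P$ for every choice of $\alpha,\gamma>0$.

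*Remark 3.3.* Suppose that the constants are allowed to equal $\beta_i$ and $\mu_j$. Conditions (C1)–(C3) remain necessary for irredundant schemes. They are sufficient when (3.2) is positive definite for all $|\zeta|=1$ and $\sigma\in[0,L]$, because the bounds can then be increased slightly. We do not decide the remaining boundary case. Parameters that are adaptive or vary nonperiodically are also outside our results.
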